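# A Short Proof of the Oracle Properties of Sequential Co-Sparse Factor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Mishra, Dey and Chen (2017) estimate a sparse, low-rank coefficient matrix one unit-rank layer at a time. Their main theorem is an oracle property: the layers are root-$n$ consistent and asymptotically normal, and their supports and their number are recovered. We give a short, self-contained proof. Because the $2\times2$ minors of a unit-rank matrix vanish, the layers not yet extracted can be absorbed exactly into a positive definite quadratic form. One comparison of objective values then gives the rate, for both the initial and the penalized estimators. One equation, obtained by rescaling a row or a column, gives support recovery, rank recovery and normality. The argument covers all global minimizers and yields an explicit linear expansion.

**Keywords:** adaptive elastic net; deflation; hidden convexity; oracle property; reduced-rank regression

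## 1 Introduction

Consider the regression of $q$ responses on $p$ predictors, observed $n$ times,
$$
Y=XC^*+E, \tag{1}
$$
where $Y\in\mathbb R^{n\times q}$, $X\in\mathbb R^{n\times p}$, and $C^*$ has low rank (Anderson, 1951). Chen et al. (2012) established oracle properties for estimating a sparse singular value decomposition of $C^*$. Mishra et al. (2017), henceforth MDC, decomposed $C^*$ into sparse layers with uncorrelated latent factors. Their procedure, SeCURE, fits each layer by a penalized unit-rank regression on the current residuals. Their main result is its oracle property, stated in three parts as their Theorems 5.2–5.4, and this is the result proved here.

The difficulty is that each step before the last true layer fits a misspecified model. The later layers remain in the residuals, so the gradient of the loss at the target does not tend to zero. The constraint is also nonconvex, and errors pass from each step to the next.

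The usual route to an oracle property has several stages (Fan and Li, 2001; Zou, 2006). One analyzes the initial estimator, traps a local minimizer in a shrinking ball, derives a limit law, and examines the optimality conditions. The results of MDC are arranged in this way. We have not been able to consult their online supplement, so our comparison is with this route and is not line by line. We know of no other proof of their theorem. The closest later work is Chen et al. (2020), who obtained high-dimensional rates for global minimizers under a non-adaptive lasso penalty. They used orthogonality and the singular value gap to show that the later layers have only a secondary effect. Their rate theorem does not give supports or limit distributions.

We remove the misspecification by an exact identity, before taking any limit. The rest of the proof consists of one inequality and one scalar derivative. It needs no eigenvector perturbation theory, localization, argmin theorem or separate analysis of the rank.

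Convexifying an objective by adding quadratics that vanish on the feasible set is the standard Lagrangian certificate of quadratic programming. See Cifuentes et al. (2020, 2022), the latter of which treats unit-rank approximation under small noise. We write down such a certificate for any positive gap and apply it to the oracle problem. The comparison of a large penalty slope with a small score comes from Fan and Li (2001) and Zou (2006).

Section 2 describes the model and the estimator, and Section 3 presents the identity. The theorems are stated in Section 4 and discussed in Section 5. All proofs are in the Supplementary Material that follows.

## 2 Co-Sparse Factor Regression Model

We use the sampling model of MDC, their (5)–(6). The rows $(x_i^T,e_i^T)$ of $(X,E)$ are independent copies of $(x^T,e^T)$, where $x$ has mean zero and covariance $\Gamma$, and $e$ is independent of $x$. Other designs are considered in Section 4.2. The coefficient matrix is
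$$
C^*=\sum_{k=1}^{r^*}C_k^*,\qquad C_k^*=u_k^*v_k^{*T},\qquad u_h^{*T}\Gamma u_k^*=v_h^{*T}v_k^*=0\quad(h\ne k). \tag{2}
$$
The $k$th singular value is $d_k^*=\|\Gamma^{1/2}u_k^*\|\,\|v_k^*\|$. The scale of $(u_k^*,v_k^*)$ is fixed by requiring $v^*_{\ell_kk}=1$ at a chosen index $\ell_k$. Put $C_k^*=0$ for $k>r^*$, and write $\Gamma_n=X^TX/n$ and $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

Fix $r\ge r^*$. For $k=1,\dots,r$, SeCURE sets $Y_k=Y-X\sum_{h<k}\hat C_h$ and obtains $\hat C_k$ by minimizing
$$
Q_k(C)=\frac1{2n}\|Y_k-XC\|_F^2+P_k(C),\qquad \operatorname{rank}(C)\le1. \tag{3}
$$
The penalty is the adaptive elastic net,
$$
P_k(C)=\sum_{i,j}\big(\tau_{ijk}|c_{ij}|+\eta_kc_{ij}^2\big),\qquad
\tau_{ijk}=\frac{\alpha\lambda_k^{(n)}}{n}|\tilde c_{ijk}|^{-\gamma},\qquad
\eta_k=\frac{(1-\alpha)\lambda_k^{(n)}}{n},
$$
with fixed $\alpha\in(0,1)$ and $\gamma>0$. The initial estimators $\tilde C_k=[\tilde c_{ijk}]$ come from the same recursion with no penalty. We use $0\cdot\infty=0$, so an infinite $\tau_{ijk}$ forces $c_{ij}=0$. The function $nQ_k(uv^T)$ is the criterion $Q_k^{(n)}(u,v)$ of MDC.

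Write $\hat C_k=\hat u_k\hat v_k^T$ with $\hat v_{\ell_kk}=1$. For $k\le r^*$ we shall see that this is possible with probability tending to one. For $k>r^*$ the true layer has no distinguished coordinate, and we let $\ell_k$ index any nonzero column of $\hat C_k$, or any column if $\hat C_k=0$. Following MDC, put $\hat d_k=\|X\hat C_k\|_F^2/n$, which does not depend on this choice.

## 3 Sequential Extraction as a Well-Specified Problem

Let $R_k=\sum_{h>k}C_h^*$ be the signal left over at step $k$. It contributes a linear term of constant order to the loss. On the feasible set, that term can be traded for a quadratic one.

**Proposition 3.1.** *Suppose $\Gamma$ is positive definite and $d_1^*>\dots>d_{r^*}^*>0$. For each $k$ there is a nonrandom, self-adjoint, positive definite operator $H_k$ on $\mathbb R^{p\times q}$ such that, whenever $\operatorname{rank}(C)\le1$ and $\Delta=C-C_k^*$,*
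$$
\langle\Delta,\Gamma\Delta\rangle-2\langle\Gamma R_k,\Delta\rangle=\langle\Delta,H_k\Delta\rangle. \tag{4}
$$

To apply this, put $\Delta_h=\hat C_h-C_h^*$ and
$$
S_k=\frac1nX^TE+(\Gamma_n-\Gamma)R_k-\Gamma_n\sum_{h<k}\Delta_h. \tag{5}
$$
Then $X^T(Y_k-XC_k^*)/n=\Gamma R_k+S_k$. Up to a constant, the loss in (3) is therefore $\frac12\langle\Delta,\Gamma_n\Delta\rangle-\langle\Gamma R_k+S_k,\Delta\rangle$. By (4), every feasible $C$ satisfies
$$
Q_k(C)=\text{const}+\tfrac12\langle\Delta,H_{kn}\Delta\rangle-\langle S_k,\Delta\rangle+P_k(C), \tag{6}
$$
where $H_{kn}\Delta=H_k\Delta+(\Gamma_n-\Gamma)\Delta$. There is no remainder term. This is the criterion of a correctly specified regression with true parameter $C_k^*$, Gram operator $H_{kn}$ and score $S_k$.

## 4 Theoretical Properties

### 4.1 Asymptotic Results

The dimensions $p$ and $q$ are fixed, and the conditions are those of MDC.

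**A1.** $\Gamma$ is positive definite and $\Gamma_n-\Gamma=O_p(n^{-1/2})$.

**A2.** The $e_i$ are i.i.d. $N(0,\Sigma)$, with $\Sigma$ positive definite.

**A3.** $d_1^*>\dots>d_{r^*}^*>0$.

**A4.** $\lambda_k^{(n)}n^{(\gamma-1)/2}\to\infty$ for all $k\le r$, and $\lambda_k^{(n)}/\sqrt n\to0$ for $k\le r^*$.

We call the estimated layers *root-$n$ consistent* if
$$
\hat C_k-C_k^*=O_p(n^{-1/2}),\qquad k=1,\dots,r. \tag{7}
$$

**Proposition 4.1.** *Under A1–A3, the initial estimators $\tilde C_1,\dots,\tilde C_r$ are root-$n$ consistent.*

**Theorem 4.2** (Existence and Rate). *Assume A1–A3, and let $\lambda_k^{(n)}=O(\sqrt n)$ for $k\le r^*$. With probability tending to one, every step (3) has a global minimizer. Any choice of global minimizers satisfies (7), and*

*(i) $\|\hat u_k-u_k^*\|=O_p(n^{-1/2})$ and $\|\hat v_k-v_k^*\|=O_p(n^{-1/2})$ for $k\le r^*$;*

*(ii) $\hat d_k=O_p(n^{-1})$ for $r^*<k\le r$.*

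Global minimizers are local minimizers, so this contains Theorem 5.2 of MDC.

In the next two theorems, $\hat C_1,\dots,\hat C_r$ may be any root-$n$ consistent local minimizers, whether local in $C$ or in $(u,v)$. Global minimizers qualify by Theorem 4.2. For $k\le r^*$ define
$$
\mathcal A_k=\{i:u_{ik}^*\ne0\},\qquad \mathcal B_k=\{j\ne\ell_k:v_{jk}^*\ne0\},\qquad
\hat\theta_k=\big((\hat u_k-u_k^*)_{\mathcal A_k},\,(\hat v_k-v_k^*)_{\mathcal B_k}\big).
$$
For $a\in\mathbb R^{\mathcal A_k}$ and $b\in\mathbb R^{\mathcal B_k}$, padded with zeros, let $J_k(a,b)=av_k^{*T}+u_k^*b^T$. Denote the adjoint of $J_k$ by $J_k^T$.

**Theorem 4.3** (Asymptotic Normality). *Assume A1–A4.*

*(i) The vector $\sqrt n(\hat\theta_1,\dots,\hat\theta_{r^*})$ converges in distribution to a normal vector with mean zero. Moreover, for $k\le r^*$,*
$$
\hat\theta_k=(J_k^TH_kJ_k)^{-1}J_k^TS_k+o_p(n^{-1/2}). \tag{8}
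$$

*(ii) For $k\le r^*$, both $\sqrt n(\hat u_k-u_k^*)_{\mathcal A_k^c}$ and $\sqrt n(\hat v_k-v_k^*)_{\mathcal B_k^c}$ tend to zero in probability.*

**Theorem 4.4** (Support and Rank Recovery). *Assume A1–A4. With probability tending to one,*

*(i) $\hat u_k$ and $\hat v_k$ have the same supports as $u_k^*$ and $v_k^*$ for every $k\le r^*$;*

*(ii) $\hat C_k=0$, and hence $\hat d_k=0$, for every $r^*<k\le r$.*

These contain Theorems 5.3 and 5.4 of MDC.

### 4.2 Other Designs

The i.i.d. sampling of the $x_i$ is used only in the final appeal to the central limit theorem. All the other conclusions, including (8), hold for any fixed or random design that satisfies A1 and is independent of $E$.

Normality also persists if $\sqrt n(\Gamma_n-\Gamma)$ has a centered normal limit, possibly zero. Indeed, given $X$, the vector $\operatorname{vec}(X^TE)/\sqrt n$ has law $N(0,\Sigma\otimes\Gamma_n)$. Its conditional characteristic function has a nonrandom limit, so the two quantities converge jointly to independent normal limits.

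For fixed designs, a centered limit requires some condition beyond A1. Take $p=q=r^*=2$, $\Gamma=I$, $\ell_1=\ell_2=1$, and
$$
u_1^*=2v_1^*=(2,2)^T,\qquad u_2^*=v_2^*=(1,-1)^T,\qquad \Gamma_n=I+n^{-1/2}\operatorname{diag}(1,-1).
$$
Then $\sqrt nJ_1^TS_1$ is normal with mean $(0,0,-4)^T$. By (8), the limit of $\sqrt n\hat\theta_1$ is not centered.

## 5 Discussion

The singular value gap enters the proof once, to make $H_k$ positive definite. That fact supplies both the global error bound and the invertibility needed for the limit law. Equations (5) and (8) then display three sources of first-order error: the noise, the sampling error of $\Gamma_n$ acting on the later layers, and the errors of the earlier layers.

The operator $H_k$ depends on the true parameters, so (6) is a tool for analysis and does not provide a convex algorithm. The algorithmic results of MDC and their finite-sample bound (their Theorem 5.5) are separate statements, which we neither use nor reprove.

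## Supplementary Material

### S.1 Proof of Proposition 3.1

If $k\ge r^*$, then $R_k=0$ and we take $H_k\Delta=\Gamma\Delta$.

Let $k<r^*$. By (2), the normalized vectors $\Gamma^{1/2}u_h^*$ and $v_h^*$ can be completed to orthogonal matrices $U$ and $V$. The change of coordinates $C\mapsto U^T\Gamma^{1/2}CV$ preserves rank and turns $\langle\cdot,\Gamma\,\cdot\rangle$ into $\langle\cdot,\cdot\rangle$. We may thus assume that $\Gamma=I$ and that $C_h^*$ has the single nonzero entry $d_h^*$, in position $(h,h)$.

Let $h,l$ range over $k,\dots,r^*$, and put $\rho_h=d_h^*/d_k^*$ and $\Delta=[\delta_{ij}]$. Then $c_{kk}=d_k^*+\delta_{kk}$, and $c_{ij}=\delta_{ij}$ otherwise. Since the $2\times2$ minors of $C$ vanish,
$$
0=\sum_{h,l}\rho_h\rho_l(c_{hh}c_{ll}-c_{hl}c_{lh})
=2\sum_{h>k}d_h^*\delta_{hh}+\Big(\sum_h\rho_h\delta_{hh}\Big)^2-\sum_{h,l}\rho_h\rho_l\delta_{hl}\delta_{lh}.
$$
The first term on the right is $2\langle R_k,\Delta\rangle$. So (4) holds if we define $H_k$, for all $\Delta\in\mathbb R^{p\times q}$, by the quadratic form
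$$
\langle\Delta,H_k\Delta\rangle=\|\Delta\|_F^2-\sum_{h,l}\rho_h\rho_l\delta_{hl}\delta_{lh}+\Big(\sum_h\rho_h\delta_{hh}\Big)^2.
$$
We have $\rho_k=1$, and $\rho_h\rho_l\le\rho_{k+1}<1$ unless $h=l=k$. Using $2|\delta_{hl}\delta_{lh}|\le\delta_{hl}^2+\delta_{lh}^2$, we get
$$
\langle\Delta,H_k\Delta\rangle\ge(1-\rho_{k+1})\big(\|\Delta\|_F^2-\delta_{kk}^2\big)+\Big(\sum_h\rho_h\delta_{hh}\Big)^2.
$$
The first term is positive unless all entries other than $\delta_{kk}$ vanish, and in that case the second equals $\delta_{kk}^2$. Hence $H_k$ is positive definite. ∎

### S.2 Proof of Proposition 4.1 and Theorem 4.2

By A1 and Proposition 3.1, there is a constant $\kappa>0$ such that, with probability tending to one, all eigenvalues of $\Gamma_n$ and of $H_{1n},\dots,H_{rn}$ are at least $\kappa$. We work on this event. Each $Q_k$ is lower semicontinuous, coercive and finite at zero, so it attains its minimum on the closed set $\{\operatorname{rank}(C)\le1\}$.

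Entries outside the support of $C_k^*$ can only add to the penalty. Therefore
$$
P_k(C_k^*)-P_k(\hat C_k)\le L_k\|\Delta_k\|_F,\qquad
L_k=\sum_{(i,j):\,c_{ijk}^*\ne0}\big(\tau_{ijk}+2\eta_k|c_{ijk}^*|\big).
$$
Combining this with $Q_k(\hat C_k)\le Q_k(C_k^*)$ and (6) gives $\frac\kappa2\|\Delta_k\|_F^2\le(\|S_k\|_F+L_k)\|\Delta_k\|_F$, so
$$
\|\Delta_k\|_F\le\frac2\kappa\big(\|S_k\|_F+L_k\big). \tag{9}
$$
Conditioning on $X$ and using A1–A2 shows that $X^TE/n=O_p(n^{-1/2})$. By (5), (9) and induction on $k$, (7) holds whenever every $L_k$ is $O_p(n^{-1/2})$.

With no penalty, $L_k=0$. This proves Proposition 4.1.

It follows that $|\tilde c_{ijk}|^{-\gamma}=O_p(1)$ whenever $c_{ijk}^*\ne0$. For the penalized recursion we thus have $L_k=O_p(n^{-1/2})$ if $k\le r^*$, while $L_k$ is an empty sum if $k>r^*$. This proves (7).

For $k\le r^*$, choose $m$ with $u_{mk}^*\ne0$. The factors of a unit-rank matrix $C$ near $C_k^*$ are $u_i=c_{i\ell_k}$ and $v_j=c_{mj}/c_{m\ell_k}$. These are smooth functions of $C$, so (7) implies (i). For $k>r^*$, we have $\hat d_k=\langle\Delta_k,\Gamma_n\Delta_k\rangle=O_p(n^{-1})$, which is (ii). ∎

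### S.3 Proof of Theorems 4.3 and 4.4

Put $G_k=S_k-H_{kn}\Delta_k$. By (5) and (7), $G_k=O_p(n^{-1/2})$.

Let $D$ be obtained from $\hat C_k$ by keeping one row, or one column, and setting the rest to zero. Then $\hat C_k+tD$ rescales that row or column by $1+t$, so it has rank at most one. The path is also continuous in $(u,v)$: for column $\ell_k$, multiply $u$ by $1+t$ and divide each $v_j$ with $j\ne\ell_k$ by $1+t$.

For $|t|<1$ no sign changes, so $Q_k(\hat C_k+tD)$ is a polynomial in $t$ with a local minimum at zero. Differentiating (6) there gives
$$
\langle G_k,D\rangle=\sum_{i,j}\tau_{ijk}|D_{ij}|+2\eta_k\|D\|_F^2. \tag{10}
$$
We apply (10) first to the zero rows and columns of $C_k^*$, and then to the nonzero ones.

**Zero rows and columns.** Let $k\le r$. If $c_{ijk}^*=0$, Proposition 4.1 and A4 give
$$
\sqrt n\,\tau_{ijk}=\alpha\lambda_k^{(n)}n^{(\gamma-1)/2}\,|\sqrt n\,\tilde c_{ijk}|^{-\gamma}\to\infty\quad\text{in probability}.
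$$
Take $D$ on a row or column where $C_k^*$ vanishes, and let $\tau$ be the smallest $\tau_{ijk}$ along it. By (10),
$$
\tau\|D\|_F\le\|G_k\|_F\|D\|_F.
$$
With probability tending to one $\tau>\|G_k\|_F$, and then $D=0$.

Since $C_k^*$ has rank at most one, each of its zero entries lies in a zero row or a zero column. Its nonzero entries are estimated as nonzero by (7). Hence $\hat C_k$ and $C_k^*$ have the same support with probability tending to one.

For $k>r^*$ this says that $\hat C_k=0$. For $k\le r^*$ it identifies the supports of both factors, because the support of $uv^T$ is the product of those of $u$ and $v$. This proves Theorem 4.4. Since $\hat v_{\ell_kk}=v^*_{\ell_kk}=1$, it also proves Theorem 4.3(ii).

**Nonzero rows and columns.** Let $k\le r^*$, and work on the event that the supports are correct. The right side of (10) now involves only entries with $c^*_{ijk}\ne0$. It is therefore $O_p(\lambda_k^{(n)}/n)$, which is $o_p(n^{-1/2})$ by A4.

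The left side is $\hat u_{ik}(G_k\hat v_k)_i$ for row $i\in\mathcal A_k$, and $\hat v_{jk}(G_k^T\hat u_k)_j$ for column $j\in\mathcal B_k$. The multipliers $\hat u_{ik}$ and $\hat v_{jk}$ have nonzero limits. Replacing $\hat u_k,\hat v_k$ by $u_k^*,v_k^*$ inside the parentheses costs $O_p(n^{-1})$. Thus $(G_kv_k^*)_i$ and $(G_k^Tu_k^*)_j$ are $o_p(n^{-1/2})$. These are the coordinates of $J_k^TG_k$, so
$$
J_k^T(S_k-H_{kn}\Delta_k)=o_p(n^{-1/2}).
$$
Also,
$$
\Delta_k=J_k\hat\theta_k+(\hat u_k-u_k^*)(\hat v_k-v_k^*)^T=J_k\hat\theta_k+O_p(n^{-1}). \tag{11}
$$
Together with A1, these give $J_k^TH_kJ_k\hat\theta_k=J_k^TS_k+o_p(n^{-1/2})$.

The map $J_k$ is injective: column $\ell_k$ of $J_k(a,b)$ is $a$, and $u_k^*b^T=0$ forces $b=0$. Hence $J_k^TH_kJ_k$ is positive definite, and (8) follows.

**The limit law.** By (5), (8), (11) and induction on $k$, the vector $\sqrt n(\hat\theta_1,\dots,\hat\theta_{r^*})$ is, up to $o_p(1)$, a fixed linear function of
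$$
\frac1{\sqrt n}\sum_{i=1}^n\big(x_ie_i^T,\;x_ix_i^T-\Gamma\big).
$$
The summands are i.i.d. and centered. The central limit theorem therefore gives Theorem 4.3(i), provided their variances are finite.

For $xe^T$ this follows from independence. For $xx^T$ it follows from A1 by the classical converse to the central limit theorem, whose proof we recall. Let $\xi$ be an entry of $xx^T-\Gamma$, with characteristic function $\psi$ and independent copy $\xi'$. By the tightness in A1, there is $t>0$ with $|\psi(t/\sqrt n)|^{2n}\ge1/2$ for all $n$. Since $1-z\le-\log z$,
$$
n\,\mathbb E\Big[1-\cos\frac{t(\xi-\xi')}{\sqrt n}\Big]=n\big(1-|\psi(t/\sqrt n)|^2\big)\le\log2.
$$
Fatou's lemma gives $\mathbb E(\xi-\xi')^2<\infty$, and Fubini's theorem then gives $\mathbb E\xi^2<\infty$. ∎

## References

- Anderson TW (1951) Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Annals of Mathematical Statistics*, 22, 327–351.
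- Chen K, Chan K-S and Stenseth NC (2012) Reduced rank stochastic regression with a sparse singular value decomposition. *Journal of the Royal Statistical Society: Series B*, 74, 203–221.
- Chen K, Dong R, Xu W and Zheng Z (2020) Statistically guided divide-and-conquer for sparse factorization of large matrix. arXiv:2003.07898.
- Cifuentes D, Agarwal S, Parrilo PA and Thomas RR (2022) On the local stability of semidefinite relaxations. *Mathematical Programming*, 193, 629–663. arXiv:1710.04287.
- Cifuentes D, Harris C and Sturmfels B (2020) The geometry of SDP-exactness in quadratic optimization. *Mathematical Programming*, 182, 399–428. arXiv:1804.01796.
- Fan J and Li R (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 1348–1360.
- Mishra A, Dey DK and Chen K (2017) Sequential co-sparse factor regression. *Journal of Computational and Graphical Statistics*, 26, 814–825.
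- Zou H (2006) The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101, 1418–1429.
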